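\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}

\begin{document}

\begin{center}
\Large\bf Sharp bounds for lead-time and overdiagnosis bias\\ in the comparison of cancer registry data
\end{center}

\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Cancer registries are used to compare net survival between periods and countries, but net survival also rises when cancers are merely found earlier or more often.
The usual corrections require a model for the lead time.
We determine, without such a model, how much of a survival difference can be an artefact.
The data are the registries and life tables of two cohorts followed to a fixed age, with no information on cause of death or mode of detection.
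We assume that hazards are bounded, that other-cause death is independent of the cancer history, that the cohorts have the same underlying risk, and that nobody in the second cohort is diagnosed later than they would have been in the first.
In this model we obtain sharp lower and upper bounds for the real gain in $t$-year net survival and in restricted mean net survival.
The lower bounds remain sharp if the underlying risk in the second cohort is only known to be no lower than in the first.
With equal risks, we also find the sharp lower bounds under the further assumption that no death is brought forward.
For the restricted mean, this rests on an extremal coupling of stochastically ordered distributions in the plane.
In the basic model with cohorts of size $n$, the minimax rate for estimating the smallest real gain per head of population is $n^{-1/4}$ for $t$-year survival and $n^{-1/2}$ for the restricted mean.
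\end{abstract}

\section{Introduction}

Net survival \cite{Perme2012} was designed to compare the prognosis of cancer patients between populations whose mortality from other causes differs.
It does not protect the comparison against differences in diagnosis.
An earlier diagnosis lengthens survival time even when the date of death is unchanged (lead time).
The detection of cancers that would never have surfaced adds survivors to the registry (overdiagnosis).
For these reasons, it has long been disputed whether rising five-year survival is evidence of progress \cite{Welch2000,Maruvka2014}.
The same question arises between countries.
Beral and Peto \cite{Beral2010} attributed low survival in the United Kingdom to late registration and missed survivors, and Woods et al.\ \cite{Woods2011} examined by simulation how large such errors would have to be.

Several corrections are available.
Xu and Prorok \cite{Xu1995} and Duffy et al.\ \cite{Duffy2008} remove a lead time with an assumed distribution.
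Andersson et al.\ \cite{Andersson2017} assess the bias of relative survival through a natural history model.
Vratanar and Pohar Perme \cite{Vratanar2023} define the comparison counterfactually for a screening programme, and estimate it using the mode of detection and a lead-time correction.
These methods give the bias under a chosen mechanism.
They do not give the range of biases that the registry data permit.

Our starting point is the work of Komukai, Hattori and Rachet \cite{Komukai2023}.
To remove cancer deaths from a life table, they combined incidence and registry survival into the probability that a cancer-free person later dies of cancer.
For them this probability is a correction factor.
It is also unaffected by a change in the dates of diagnosis alone, and the same inputs give the whole joint distribution of age at diagnosis and age at cancer death.
The comparison of two registries thereby becomes a question about the couplings of two bivariate distributions.

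In this paper we solve that coupling problem, assuming independent other-cause mortality, equal underlying risk, and no delay of diagnosis.
Lead time and overdiagnosis may depend on age and prognosis in any way, and the effect of treatment is unrestricted.
We give the sharp range of the real gain in $t$-year and in restricted mean net survival.
We then find the smallest real gain when deaths can only be postponed, and, separately, when the underlying risk is only bounded below.
Finally, we show that the smallest real gain is harder to estimate for $t$-year survival than for the restricted mean.
To our knowledge, these are the first sharp bounds for this bias that use no lead-time model.

The closest mathematical results concern two scalar variables with given marginals and an order constraint.
Kim \cite{Kim2014} sharpened Makarov's bounds \cite{Makarov1981} for their difference by transport duality, and Chen, Lin and Wang \cite{Chen2022} treated their sum.
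Arnold, Molchanov and Ziegel \cite{Arnold2020} and Nutz and Wang \cite{Nutz2022} described the extremal coupling.
Nutz and Wang note that the multidimensional problem is open.
Our Theorem~\ref{th:coupling} solves the planar problem for the concordance between one coordinate of the origin and the other coordinate of the destination.
We borrow their use of cyclical monotonicity.
For finite point sets, the exchange of partners in our proof is the one behind greedy up-right matching \cite{Karp1984}.

Section 2 recovers the distribution of cancer histories from a registry and a life table.
Section 3 defines the bias and the real gain.
Section 4 lists the assumptions (4.1), gives the bounds for $t$-year survival (4.2) and the restricted mean (4.3), and treats estimation (4.4).
Section 5 gives a numerical illustration, and Section 6 discusses limitations.
The proofs are in the Appendices.

\section{Net survival and the age at cancer death}

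\subsection{Cancer histories}

Consider one birth cohort and sex, followed to a fixed age $\tau$.
Let $D$ and $E$ be the ages at diagnosis and at cancer death in the absence of other causes of death.
Each is set to $\infty$ if it exceeds $\tau$, so deaths after age $\tau$ are not counted.
Every cancer death is preceded by a diagnosis.
We call $X=(D,E)$ the \emph{history} of a person and denote its law by $P$.
Let $T_P$ be the age at death from other causes, and let $T=\min(E,T_P)$.
We assume the following.
\begin{description}
\item[(A-1)] $T_P$ is independent of $(D,E)$.
\item[(A-2)] On $[0,\tau]$, the hazards of $D$, of $E$ given $D$, and of $T_P$ exist and are at most a constant $\Lambda>0$.
\end{description}
Assumption (A-1) contains the two usual requirements of net survival.
The causes of death are independent, and patients have the same other-cause mortality as cancer-free people.

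Write $F(a)=\Pr(D\le a)$ and $p=F(\tau)$, and suppose $p>0$.
For $0<t\le\tau$, the net survival and the restricted mean net survival of all patients are
\[
S(t)=1-\frac{q(t)}{p},\qquad R(t)=\int_0^tS(u)\,du=t-\frac{Q(t)}{p},
\]
where $q(t)=\Pr(E<D+t)$ and $Q(t)=\int_0^tq(u)\,du$.
Thus $q$ and $Q$ are the deaths and the years lost within $t$ years of diagnosis, per head of population.

\subsection{Extracting $P$ from a registry and a life table}

The life table, which includes the patients, gives $S_L(s)=\Pr(T>s)$.
The registry and the size of the cohort give
\[
G(a)=\Pr(D\le a,\ D<T),\qquad N(a,s)=\Pr(D\le a,\ T>s),\qquad 0\le a\le s\le\tau .
\]
The probability of being alive and undiagnosed at age $s$ is $Y(s)=S_L(s)-N(s,s)$.
Let $S_P(s)=\Pr(T_P>s)$.

\begin{proposition}\label{pr:id}
Under (A-1) and (A-2), the registry and the life table determine $P$ through
\begin{equation}\label{eq:id}
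\begin{gathered}
1-F(a)=\exp\Big(-\int_0^a\frac{dG}{Y}\Big),\qquad S_P(s)=\frac{Y(s)}{1-F(s)},\\
\Pr(D\le a,\ E>s)=\frac{N(a,s)}{S_P(s)}\qquad(0\le a\le s\le\tau).
\end{gathered}
\end{equation}
\end{proposition}

Indeed, (A-1) gives $Y=S_P(1-F)$, $dG=S_P\,dF$ and $N(a,s)=S_P(s)\Pr(D\le a,E>s)$.
This is the standard illness--death calculation \cite{Keiding1991}, and we claim no novelty for it.
It also gives $\Pr(E>s)=S_L(s)/S_P(s)$, which is the correction factor of \cite{Komukai2023} with the time origin placed at birth.

\section{Formulating the comparison of two registries}

Let population 0 be the reference and population 1 the population of interest.
The quantities of Section 2 now carry a subscript 0 or 1.
A member of population 1 has an actual history $X_1=(D_1,E_1)$.
The same person also has a history $X_0=(D_0,E_0)$ that would have occurred under the diagnostic and therapeutic practice of population 0.
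The lead time is $D_0-D_1$.
Overdiagnosis up to age $\tau$ is the event $D_1<D_0=\infty$.

Suppose that the dates of diagnosis had changed but no date of death had moved.
Registry 1 would then report
\[
S_*(t)=1-\frac{q_*(t)}{p_1},\qquad R_*(t)=t-\frac{Q_*(t)}{p_1},
\]
where
\[
q_*(t)=\Pr(E_0<D_1+t),\qquad Q_*(t)=\int_0^tq_*(u)\,du .
\]
The observed difference splits as
\[
S_1-S_0=(S_*-S_0)+(S_1-S_*).
\]
The first term is the \emph{bias} due to lead time and overdiagnosis.
The second is the \emph{real gain} of the patients in registry 1, which includes any benefit of earlier treatment.
The real gain equals $(q_*-q_1)/p_1$ for $t$-year survival and $(Q_*-Q_1)/p_1$ for the restricted mean.
A lower bound for $q_*$ or $Q_*$ is therefore a guaranteed real gain.

A direct comparison of net survival amounts to setting $S_*=S_0$.
A lead-time correction selects one joint law of $(D_1,E_0)$.
A comparison of cancer mortality uses only the laws of $E_0$ and $E_1$, that is, the two life-table correction factors.
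It is free of the bias, but it does not say which part of a reported survival difference is real.
We consider all joint laws of $(D_1,E_0)$ that agree with the data.

\section{Net survival in the presence of lead time and overdiagnosis}

\subsection{Assumptions}

We assume (A-1) and (A-2) in both populations, and consider three assumptions that link them.
\begin{description}
\item[(B-1)] $X_0$ has law $P_0$ (equal underlying risk).
\item[(B-2)] $D_1\le D_0$ (no diagnosis is delayed).
\item[(B-3)] $E_1\ge E_0$ (no cancer death is brought forward).
\end{description}
\emph{Model I} adds (B-1) and (B-2) to (A-1) and (A-2).
\emph{Model II} adds (B-3) as well.
Any coupling of $P_0$ and $P_1$ that satisfies the inequalities of a model reproduces the data when combined with independent other-cause deaths.
The sharp bounds are therefore the extremes over these couplings.
The couplings form a convex set, so every value strictly between the extremes also occurs.

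Put
\[
\delta(a)=F_1(a)-F_0(a),\qquad \nu=P_1-P_0 .
\]
In both models, $\delta(a)=\Pr(D_1\le a<D_0)\ge0$ is the mass of diagnoses moved across age $a$.

On $\X=[-\infty,\infty]^2$, write $(d,e)\preceq(d',e')$ if $d'\le d$ and $e'\ge e$.
Then (B-2) and (B-3) together say that $X_0\preceq X_1$, and we call such a coupling \emph{ordered}.
A set $U$ is an \emph{upper set} if $x\in U$ and $x\preceq x'$ imply $x'\in U$.
A \emph{lower set} is the complement of an upper set.

\subsection{Bounds for $t$-year survival}

For $x=(d,e)$, let $x^t=(\min(d,e-t),e)$.
This is the history in which the diagnosis is advanced just enough to produce a $t$-year survivor.
We say that a set $U$ \emph{separates} $x$ if $x^t\in U$ and $x\notin U$.
Let $J=[E_0-t,D_0]$, taken to be empty when $E_0=\infty$ or $E_0-t>D_0$.

\begin{theorem}\label{th:year}
Let $0<t\le\tau$.

(a) Under Model I, the minimum of $q_*(t)$ is
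\begin{equation}\label{eq:qI}
\underline q^{\I}(t)=\sup\sum_{i=1}^k\big\{\Pr(a_i<D_0\le a_{i+1},\ E_0\le a_i+t)-\delta(a_i)\big\},
\end{equation}
where the supremum is over $k\ge0$ and $0\le a_1<\dots<a_k\le a_{k+1}=\tau$.
The supremum of $q_*(t)$ is
\begin{equation}\label{eq:qIup}
\overline q^{\I}(t)=\inf_{B\subset\mathbb R\ \mathrm{open}}\big\{\Pr(D_1\in B)+\Pr(J\not\subset B)\big\}.
\end{equation}

(b) Under Model II, the minimum of $q_*(t)$ is
\begin{equation}\label{eq:qII}
\underline q^{\II}(t)=\sup\Big\{P_0(\text{some }U_i\text{ separates }x)-\sum_{i=1}^k\nu(U_i)\Big\},
\end{equation}
where the supremum is over $k\ge0$ and closed upper sets $U_1,\dots,U_k$.
\end{theorem}

Formula (\ref{eq:qI}) has a direct reading.
Consider a person who would be diagnosed after age $a_i$ and would die by age $a_i+t$.
This person becomes a $t$-year survivor through lead time only if the diagnosis is moved across $a_i$, and only a mass $\delta(a_i)$ of diagnoses is moved across that age.
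The theorem says that there is no other obstruction.
Each summand involves two consecutive ages, so on a grid of ages the supremum is found by dynamic programming.

\subsection{Bounds for the restricted mean}

For the restricted mean, one coupling is extremal at all horizons.
This follows from a general result, which needs no regularity of the two laws.

\begin{theorem}\label{th:coupling}
Let $P_0$ and $P_1$ be any probability laws on $\X$ that have an ordered coupling, and let $\nu=P_1-P_0$.
For real $a$ and $s$, define
\begin{equation}\label{eq:g}
g(a,s)=\sup\big\{\nu(L\cap\{e>s\}):\ L\subset\{d>a\}\text{ is a Borel lower set}\big\}.
\end{equation}
Every ordered coupling satisfies
\[
\Pr(D_1>a,\ E_0\le s<E_1)\ge g(a,s),
\]
and a single ordered coupling attains equality for all $(a,s)$.
\end{theorem}

Equivalently, this coupling makes $(D_1,E_0)$ largest in the concordance order.
It has a simple geometry.
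Join $X_0$ to $X_1$ by a horizontal segment to $(D_1,E_0)$, followed by a vertical segment.
In the extremal coupling, no horizontal segment crosses a vertical one.

Write $z^+=\max(z,0)$.
Suprema over $b$ below are over real numbers.

\begin{theorem}\label{th:mean}
(a) Under Model I, the minimum and maximum of $Q_*(t)$ are
\begin{align}
\underline Q^{\I}(t)&=\int_0^{\tau+t}\sup_{b\ge s-t}\{\Pr(D_0>b,\ E_0\le s)-\delta(b)\}^+\,ds,\label{eq:QI}\\
\overline Q^{\I}(t)&=\int_0^{\tau+t}\Big[\Pr(D_1>s-t)-\sup_{b\ge s-t}\{\Pr(D_0>b,\ E_0>s)-\delta(b)\}^+\Big]ds.\label{eq:QIup}
\end{align}

(b) Under Model II, the minimum of $Q_*(t)$ is
\begin{equation}\label{eq:QII}
\underline Q^{\II}(t)=Q_1(t)+\int_0^{\tau+t}g(s-t,s)\,ds .
\end{equation}

For each of these three bounds, one coupling attains it at all $t\in(0,\tau]$.
\end{theorem}

Equal underlying risk is often doubtful.
For the guaranteed gain in Model I, a one-sided version is enough.

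\begin{corollary}\label{co:risk}
In Model I, replace (B-1) by the assumption that the law of $X_0$ is at least $\rho P_0$, as a measure on $\{d\le\tau\}$, for a known $\rho>0$.
Then the minima of $q_*(t)$ and $Q_*(t)$ are given by (\ref{eq:qI}) and (\ref{eq:QI}), with each probability computed under $P_0$ and multiplied by $\rho$, and with $\delta=F_1-\rho F_0$.
\end{corollary}

With $\rho=1$, population 1 may have any number of additional true cancers, of any prognosis, and the guaranteed gain is unchanged.

\subsection{Estimation of the smallest real gain}

Suppose that each population is an independent sample of $n$ persons followed from birth to age $\tau$.
The life table records their ages at death, and the registry records the ages at diagnosis and death of the patients.
The two sources need not be linked.

We replace $S_L$, $G$ and $N$ in (\ref{eq:id}) by the observed proportions, and substitute the result into the bounds.
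In (\ref{eq:qI}) we restrict $k$ to at most $2\lceil n^{1/4}\rceil$.
Appendix C gives the details.
For a bound $\theta$, let
\[
r_n(\theta)=\inf_{\hat\theta}\,\sup\,\Ex|\hat\theta-\theta| ,
\]
where the infimum is over all estimators and the supremum is over the model to which $\theta$ refers.

\begin{theorem}\label{th:rate}
Fix $0<t<\tau$ and $\Lambda$.
There are constants $c,C>0$, depending only on $(t,\tau,\Lambda)$, such that for all large $n$,
\begin{align*}
cn^{-1/4}&\le r_n\{\underline q^{\I}(t)\}\le Cn^{-1/4},\\
cn^{-1/2}&\le r_n\{\underline Q^{\I}(t)\}\le Cn^{-1/2},\\
cn^{-1/2}&\le r_n\{\underline Q^{\II}(t)\}\le Cn^{-1/2}\log n,
\end{align*}
and $r_n\{\underline q^{\II}(t)\}\ge cn^{-1/4}$.
The same statements hold for the real gains per head, obtained by subtracting $q_1(t)$ or $Q_1(t)$.

Moreover, Model II contains a pair of populations with $F_1=F_0$, so that $q_*(t)$ is identified, with the following property.
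Every lower confidence limit for $q_*(t)$ that has coverage at least $0.95$ throughout Model II is, at this pair, at most $q_*(t)-cn^{-1/4}$ with probability at least $0.7$.
\end{theorem}

The last statement concerns the case in which lead time is usually dismissed, namely that of incidence curves that cannot be told apart.
An undetectable mean lead time of order $n^{-1/2}$ can still raise $t$-year survival by an amount of order $n^{-1/4}$.

\section{Illustration}

We evaluate the Model I bounds in a stationary example.
Let $F_0(a)=fa$ on $[0,\tau]$, and let net survival in population 0 be $K(u)$ at every age of diagnosis, with $K=1$ on the negative axis.
Let $\delta(a)=f\ell\min(a,1)$.
Away from the ends of the age range, diagnoses are then advanced by $\ell$ years on average.
We let $\tau\to\infty$ with $f\tau<1$ fixed, so that the ends are negligible.

An interior summand of (\ref{eq:qI}) with $a_{i+1}-a_i=h$ equals $f[\int_{t-h}^t\{1-K(u)\}du-\ell]$.
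The interior integrand of (\ref{eq:QI}) equals $f[\int_0^t\{1-K(u)\}du-\ell]^+$.
In the limit, the largest values that lead time can produce are therefore
\[
S_*(t)=\inf_{h>0}\frac1h\Big\{\ell+\int_{t-h}^tK(u)\,du\Big\},\qquad
R_*(t)=\min\Big\{t,\ \ell+\int_0^tK(u)\,du\Big\}.
\]
Table~\ref{t:ex} compares them with the values obtained when every patient has the same lead time $\ell$.

\begin{table}[ht]
\centering
\caption{Five-year net survival and five-year restricted mean (years) produced by lead time alone, for $K(u)=e^{-0.1u}$.}
\label{t:ex}
\begin{tabular}{lcccc}
\hline
&\multicolumn{2}{c}{$S_*(5)$}&\multicolumn{2}{c}{$R_*(5)$}\\
Mean lead time&Same for all&Sharp bound&Same for all&Sharp bound\\
\hline
0&0.607&0.607&3.935&3.935\\
1 week&0.608&0.655&3.942&3.954\\
1 month&0.612&0.710&3.967&4.018\\
3 months&0.622&0.789&4.031&4.185\\
6 months&0.638&0.869&4.124&4.435\\
\hline
\end{tabular}
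\end{table}

Suppose that registry 1 shows exponential net survival with five-year value $0.70$, so that $R_1(5)=4.21$, and that $\ell$ is one month.
Under Model I, the whole increase of nine percentage points in five-year survival could be an artefact.
Of the increase of $0.27$ years in the restricted mean, more than two thirds must be real.

A discrete example shows what (B-3) adds.
Let $P_0$ give equal mass to $(60,61)$ and $(60,70)$, and let $P_1$ give equal mass to $(60,63)$ and $(57,70)$.
Then $R_0(5)=3$ and $R_1(5)=4$.
Under (B-2) alone, the diagnosis at age 57 may belong to the person who would have died at 61, which gives $R_*(5)=4.5$.
Assumption (B-3) excludes this pairing, and the whole gain of one year is then real.

\section{Discussion}

The information used in \cite{Komukai2023} to remove cancer deaths from a life table also limits how much of a survival difference can be due to diagnosis.
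The sharp limits require neither a natural history model nor a record of who was screened.
They also bear on the choice of summary measure.
A small amount of lead time, given to patients who would die just before the fifth anniversary of diagnosis, changes five-year survival considerably.
The restricted mean has no such threshold.

The bounds describe worst cases.
They can be wide when overdiagnosis is common, because an excess of diagnoses can often be read as lead time for fatal cancers.
Narrowing them requires further assumptions or data.
They rely on (A-1), which fails when patients have elevated mortality from other causes \cite{Smith2026}.
They also require follow-up of both cohorts to age $\tau$, and they concern all patients diagnosed by that age, without age standardization.
We have not applied them to registry data.

Three questions about Model II remain open here.
We have not found the largest real gain, for which the Model I bounds are valid but need not be sharp.
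We have no upper bound matching the rate $n^{-1/4}$ for $\underline q^{\II}$.
We do not know whether the logarithm in Theorem~\ref{th:rate} is necessary.

\appendix
\section*{Appendix}

Model I is a special case of the ordered coupling problem.
Let $P_1^\infty$ be the law of $(D_1,\infty)$.
A coupling of $P_0$ and $P_1^\infty$ is ordered exactly when $D_1\le D_0$.
It extends to a coupling of $P_0$ and $P_1$ by drawing $E_1$ from its conditional law given $D_1$.
Neither $q_*$ nor $Q_*$ involves $E_1$.

\section*{A: Proof of Theorem \ref{th:year}}

\subsection*{A.1. Derivation of (\ref{eq:qII})}

This subsection does not use (A-2).
Take any ordered coupling.
If $U_i$ separates $X_0$ and $E_0\ge D_1+t$, then $X_0^t\preceq X_1$.
Hence $X_1\in U_i$ and $X_0\notin U_i$, an event of probability $\nu(U_i)$.
It follows that $q_*(t)$ is at least the right side of (\ref{eq:qII}).

For the converse, let $\Psi$ be the convex cone of continuous $\preceq$-increasing real functions on $\X$.
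Put $\nabla\psi(x)=\psi(x^t)-\psi(x)\ge0$.
For $w\in L^\infty(P_0)$ with $0\le w\le1$, define
\[
\mathcal L(w,\psi)=\int(1-w+w\nabla\psi)\,dP_0-\int\psi\,d\nu .
\]
The set of such $w$ is convex and weak-$*$ compact, and $\mathcal L$ is affine and continuous in each argument.
The minimax theorem \cite{Sion1958} gives
\[
v:=\min_w\sup_{\psi}\mathcal L(w,\psi)=\sup_{\psi}\Big\{\int\min(1,\nabla\psi)\,dP_0-\int\psi\,d\nu\Big\}.
\]
An ordered coupling exists, so $\int\psi\,d\nu\ge0$ and $v\le1$.

Let $w$ be a minimizer.
Since $\Psi$ is a cone and $v$ is finite,
\[
\int w\nabla\psi\,dP_0\le\int\psi\,d\nu\quad\text{for all }\psi\in\Psi,\qquad v=\int(1-w)\,dP_0 .
\]
Draw $X_0$ from $P_0$.
Put $X'=X_0^t$ with probability $w(X_0)$, and $X'=X_0$ otherwise.
Then $\Ex\psi(X')\le\int\psi\,dP_1$ for all $\psi\in\Psi$.
By Strassen's theorem (\cite{Strassen1965}; \cite[Section 3.3]{Muller2002}), this condition is equivalent to the existence of an ordered coupling of the law of $X'$ with $P_1$.
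We can therefore construct $X_1\sim P_1$ with $X_0\preceq X'\preceq X_1$.
On $\{X'=X_0^t\}$ we have $E_0\ge D_1+t$, so this coupling has $q_*(t)\le v$.

It remains to show that $v$ is at most the right side of (\ref{eq:qII}).
Fix $\psi\in\Psi$, let $\xi$ be uniform on $(0,1)$, and put $U_i=\{\psi\ge i+\xi\}$ for $i\in\mathbb Z$.
These are closed upper sets.
All but finitely many are $\emptyset$ or $\X$, and those can be discarded.
A point $x$ is separated by some $U_i$ exactly when $(\psi(x),\psi(x^t)]$ meets $\mathbb Z+\xi$.
This has probability $\min\{1,\nabla\psi(x)\}$.
Also,
\[
\Ex\sum_i\nu(U_i)=\int_{\mathbb R}\nu(\psi\ge z)\,dz=\int\psi\,d\nu .
\]
The expression in braces in (\ref{eq:qII}) thus has mean $\int\min(1,\nabla\psi)\,dP_0-\int\psi\,d\nu$.
Taking the supremum over $\psi$ completes the proof.

\subsection*{A.2. Derivation of (\ref{eq:qI})}

Apply A.1 with $P_1^\infty$ in place of $P_1$.
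For a nonempty closed upper set $U$, let $a=\max\{d:(d,\infty)\in U\}$ and $U'=\{d\le a\}\supset U$.
Replacing $U$ by $U'$ lowers $\nu(U)$ by $P_0(U'\setminus U)$.
Any point separated by $U$ but not by $U'$ lies in $U'\setminus U$.
The objective therefore does not decrease, and half-planes suffice.

For real $a$, the half-plane $\{d\le a\}$ has $\nu$-measure $\delta(a)$, and it separates $(d,e)$ exactly when $e-t\le a<d$.
A half-plane with $a>\tau$ separates no history and can be dropped.
One with $a<0$ can be replaced by $\{d\le0\}$, since $\delta(0)=0$ and $D_0>0$ almost surely.
Hence $\underline q^{\I}(t)=\sup_A\Phi(A)$ over finite sets $A\subset[0,\tau]$, where
\begin{equation}\label{eq:Phi}
\Phi(A)=\Pr\{A\cap[E_0-t,D_0)\ne\emptyset\}-\sum_{a\in A}\delta(a).
\end{equation}
Splitting the event according to the largest element of $A$ below $D_0$ gives (\ref{eq:qI}).

\subsection*{A.3. Derivation of (\ref{eq:qIup})}

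Denote the right side of (\ref{eq:qIup}) by $m(t)$.
Under (B-2), $E_0<D_1+t$ implies $D_1\in J$.
This in turn implies that $D_1\in B$ or $J\not\subset B$.
Hence $q_*(t)\le m(t)$.

Consider the compact relation
\[
\mathcal R=\{((d,e),y):0\le d\le e\le\tau,\ e-t\le y\le d\}.
\]
A \emph{partial matching} is a measure on $\mathcal R$ whose marginals are bounded by $P_0$ and by the law of $D_1$.
By duality for costs with values in $\{0,1\}$ \cite[Theorem 1.27]{Villani2003}, the largest mass of a partial matching is
\[
\inf_{Z\ \mathrm{closed}}\big[P_0(Z^c)+\Pr\{D_1\in\mathcal R(Z)\}\big],
\]
where $\mathcal R(Z)$ is the set of $y$ related to some point of $Z$.
Approximating $\mathcal R(Z)$ from outside by open sets shows that this mass is at least $m(t)$.

We next complete such a matching without violating (B-2).
By compactness, among the partial matchings of largest mass there is one, $\mu$, that maximizes $\int y\,d\mu$.
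Let $P'$ and $F'$ be the unmatched parts of $P_0$ and of the law of $D_1$.
For real $a$, put
\[
z(a)=F'(y\le a)-P'(d\le a)=\delta(a)-\mu(y\le a<d).
\]
We claim that $z\ge0$.
This holds for $a\ge\tau$.
Suppose that $z(a)<0$ for some $a<\tau$.
Since $F'$ has no real atoms, there is a largest $b\in[a,\tau]$ with $F'((a,b])=0$.
Then $z(b)\le z(a)<0$.
Hence $b<\tau$, and $\mu(y\le b,\ d\ge b+\eta)>0$ for some $\eta>0$.
By the choice of $b$, we also have $F'((b,b+\eta])>0$.
We can therefore reassign a positive mass of these matched histories to unmatched values of $y$ in $(b,b+\eta]$.
The new pairs lie in $\mathcal R$ and $\int y\,d\mu$ increases, a contradiction.

As $z\ge0$, the quantile coupling of the unmatched parts has $D_1\le D_0$.
Adding it to $\mu$ gives a Model I coupling with $\Pr(D_1\in J)\ge m(t)$.
Applied at horizon $t-\eta$, this construction gives $q_*(t)\ge m(t-\eta)$.

Finally, $m$ is left continuous.
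Let $J'$ be the interval for horizon $t-\eta$, let $h>0$, and suppose that $J'\subset B$ but $J\not\subset B$.
One possibility is that $J$ has length at most $h+\eta$, which has probability at most $\Lambda(h+\eta)$.
Otherwise $J'$ lies in a component of $B$ that meets $[-\tau,\tau]$ in length at least $h$, and $E_0-t$ is at most $\eta$ below the left end of that component.
There are at most $2\tau/h$ such components, so this has probability at most $2\tau\Lambda\eta/h$.
Taking $h=\sqrt\eta$ gives $0\le m(t)-m(t-\eta)=O(\sqrt\eta)$.
Hence $\sup q_*(t)=m(t)$. \qed

\section*{B: Proofs of Theorems \ref{th:coupling} and \ref{th:mean} and Corollary \ref{co:risk}}

\subsection*{B.1. Proof of Theorem \ref{th:coupling}}

Let $V=L\cap\{e>s\}$ be as in (\ref{eq:g}), and take any ordered coupling.
If $X_1\in V$, then $D_1>a$, $E_1>s$ and $X_0\in L$.
Hence either $X_0\in V$ or $E_0\le s$.
This gives
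\begin{equation}\label{eq:weak}
P_1(V)\le P_0(V)+\Pr(D_1>a,\ E_0\le s<E_1),
\end{equation}
which is the stated inequality.

The ordered couplings form a nonempty weakly compact set.
Let $\pi^\star$ maximize $\Ex\{\phi(D_1)\phi(E_0)\}$ over this set, where $\phi=\arctan$.
Then $\pi^\star$ is optimal for the transport cost that equals $3-\phi(d_1)\phi(e_0)$ on ordered pairs and $+\infty$ elsewhere.
For a Borel cost with values in $[0,\infty]$ on Polish spaces, an optimal coupling of finite cost is concentrated on a cyclically monotone Borel set \cite[Theorem 1(a)]{Beiglbock2009}.
In particular, exchanging the partners of two pairs in that set cannot lower their total cost.
By inner regularity, $\pi^\star$ is concentrated on a $\sigma$-compact set $\Gamma$ of ordered pairs with this property.

Write elements of $\Gamma$ as $\gamma=(x_0,x_1)=((d_0,e_0),(d_1,e_1))$.
For $\gamma,\gamma'\in\Gamma$ we have
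\begin{equation}\label{eq:nc}
d_1'\le d_0\ \text{ and }\ e_0'<e_0\le e_1'\quad\Longrightarrow\quad d_1\ge d_1'.
\end{equation}
Indeed, suppose that $d_1<d_1'$.
The hypotheses give $x_0\preceq x_1'$.
Also $d_1<d_1'\le d_0'$ and $e_1\ge e_0>e_0'$, so $x_0'\preceq x_1$.
Exchanging partners lowers the cost by $\{\phi(d_1')-\phi(d_1)\}\{\phi(e_0)-\phi(e_0')\}>0$, which is impossible.

Now fix $(a,s)$.
A \emph{wall} consists of $k\ge1$ pairs $\gamma^1,\dots,\gamma^k\in\Gamma$ and levels $s=s_0<s_1<\dots<s_k\le\infty$ such that
\[
a<d_1^1\le\dots\le d_1^k,\qquad e_0^i\le s_{i-1}<s_i\le e_1^i\quad(i=1,\dots,k).
\]
Let $V$ be the set of points $(d,e)$ for which some wall has $s_k=e$ and $d_1^k\le d$.
It has four properties.
\begin{description}
\item[(i)] $V$ is Borel.
For each $k$, the admissible values of $(d,\gamma^1,\dots,\gamma^k,s_1,\dots,s_k)$ form the intersection of a $\sigma$-compact set with finitely many open or closed subsets of a compact metric space.
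This intersection is $\sigma$-compact, and so is its projection.
\item[(ii)] $V$ has the form required in (\ref{eq:g}).
Clearly $V\subset\{d>a,e>s\}$.
If $(d,e)\in V$, $d'\ge d$ and $s<e'\le e$, then cutting the wall at level $e'$ shows that $(d',e')\in V$.
Hence $L=V\cup\{d>a,e\le s\}$ is a lower set, and $V=L\cap\{e>s\}$.
\item[(iii)] If $\gamma\in\Gamma$, $d_1>a$ and $e_0\le s<e_1$, then $x_0\notin V$ and $x_1\in V$.
For the latter, use the wall consisting of $\gamma$ alone, with $s_1=e_1$.
\item[(iv)] If $\gamma\in\Gamma$ and $x_0\in V$, then $x_1\in V$.
To see this, take a wall for $x_0$.
It has $d_1^k\le d_0$ and $e_0^k<s_k=e_0\le e_1^k$, so (\ref{eq:nc}) gives $d_1\ge d_1^k$.
If $e_1=e_0$, the same wall serves for $x_1$.
Otherwise, append $\gamma$ with $s_{k+1}=e_1$.
\end{description}
By (iii) and (iv), the reverse of (\ref{eq:weak}) holds for this $V$ under $\pi^\star$.
Thus $\pi^\star(D_1>a,E_0\le s<E_1)=\nu(V)\le g(a,s)$.
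The coupling $\pi^\star$ does not depend on $(a,s)$. \qed

\subsection*{B.2. Proof of Theorem \ref{th:mean}}

If $E_0$ is finite, then $D_1\le E_0\le\tau$.
Fubini's theorem gives
\begin{equation}\label{eq:fub}
Q_*(t)=\int_0^{\tau+t}\Pr(D_1>s-t,\ E_0\le s)\,ds .
\end{equation}
The same formula holds for $Q_1(t)$ with $E_1$ in place of $E_0$.
Under (B-3), the two integrands differ by $\Pr(D_1>s-t,E_0\le s<E_1)$.
Part (b) now follows from Theorem~\ref{th:coupling}.

For (\ref{eq:QI}), apply Theorem~\ref{th:coupling} to $P_0$ and $P_1^\infty$.
Given a lower set $L\subset\{d>a\}$, let $I=\{d:(d,\infty)\in L\}$.
Then $L$ contains the lower set $I\times[-\infty,\infty]$.
Shrinking $L$ to this set preserves its $P_1^\infty$-mass and cannot increase its $P_0$-mass.
If $I$ is empty, the resulting value in (\ref{eq:g}) is zero.
Otherwise $I$ agrees with $(b,\infty]$ for some real $b\ge a$, up to a set that is null for both $D_0$ and $D_1$.
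The value is then
\[
\Pr(D_1>b)-\Pr(D_0>b,E_0>s)=\Pr(D_0>b,E_0\le s)-\delta(b).
\]
Together with (\ref{eq:fub}), this proves (\ref{eq:QI}).

For (\ref{eq:QIup}), apply the same argument to the laws of $(D_0,-E_0)$ and $(D_1,\infty)$ at the point $(a,-s)$, noting that $E_0$ has no real atoms.
One Model I coupling then minimizes $\Pr(D_1>a,E_0>s)$ for all $(a,s)$.
The minimum is $\sup_{b\ge a}\{\Pr(D_0>b,E_0>s)-\delta(b)\}^+$.
Subtracting it from $\Pr(D_1>a)$ and using (\ref{eq:fub}) gives the result. \qed

\subsection*{B.3. Proof of Corollary \ref{co:risk}}

Let $P_0^\rho$ equal $\rho P_0$ on $\{d\le\tau\}$, with its remaining mass at $(\infty,\infty)$.
Take any admissible coupling, and let $P'$ be the law of $X_0$.
When $D_0\le\tau$, keep $X_0$ with probability $\rho\,(dP_0/dP')(X_0)$, and otherwise replace it by $(\infty,\infty)$.
The new history has law $P_0^\rho$, (B-2) still holds, and $q_*(u)$ has not increased for any $u$.
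The law $P_0^\rho$ is itself admissible.
The minima are therefore those of Model I with $P_0^\rho$ in place of $P_0$, to which A.2 and B.2 apply. \qed

\section*{C: Upper bounds in Theorem \ref{th:rate}}

Here $C$ denotes constants that depend only on $(t,\tau,\Lambda)$, $\|\cdot\|$ is the supremum norm, and $\mathbb P_n$ is the sample mean.
We omit the population subscript when possible.

\subsection*{C.1. The basic estimators}

We have $Y\ge y_0:=e^{-2\Lambda\tau}$ on $[0,\tau]$.
Write $W=1/S_P$ and $H(a)=\int_0^adG/Y$.
Define
\begin{gather*}
\hat Y(s)=\max\{\hat S_L(s)-\hat N(s,s),\,y_0\},\qquad \hat H(a)=\int_0^ad\hat G/\hat Y,\\
\hat F=1-e^{-\hat H},\qquad \hat W=e^{-\hat H}/\hat Y .
\end{gather*}
The functions $\hat S_L$, $\hat G$ and $\hat N$ are empirical measures of Vapnik--Chervonenkis classes, so their uniform errors have expectation at most $Cn^{-1/2}$.
Since $1/Y$ is continuous and monotone, integration by parts gives
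\[
\|\hat H-H\|\le y_0^{-2}\|\hat Y-Y\|+2y_0^{-1}\|\hat G-G\| .
\]
The uniform errors of $\hat F$ and $\hat W$ therefore also have expectation at most $Cn^{-1/2}$.

For $a,s\ge0$, put $s'=\min(s,\tau)$ and $a'=\min(a,s')$.
We estimate $\Pr(D\le a,E\le s)$ by $\hat F(a')-\hat N(a',s')\hat W(s')$, and other rectangle probabilities by differences.
Let $\varepsilon_n$ be the largest error of these estimators and of $\hat\delta=\hat F_1-\hat F_0$.
Then $\Ex\varepsilon_n\le Cn^{-1/2}$.

The integrand of (\ref{eq:QI}) changes by at most $2\varepsilon_n$ on substitution.
This proves the upper bound for $\underline Q^{\I}$.
By the analogue of (\ref{eq:fub}), $Q_1(t)$ is estimated at the same rate.

\subsection*{C.2. The bound $\underline q^{\I}$}

Divide $[0,\tau]$ into $M$ cells of equal length.
For a finite set $A$, let $A'$ consist of the smallest and largest points of $A$ in each cell.
If $[E_0-t,D_0)$ meets $A$ but not $A'$, it lies inside one cell.
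In that case $0<D_0-(E_0-t)\le\tau/M$, which has probability at most $\Lambda\tau/M$.
Since $\delta\ge0$, (\ref{eq:Phi}) gives $\Phi(A')\ge\Phi(A)-\Lambda\tau/M$.

Restricting (\ref{eq:qI}) to $k\le2M$ therefore changes it by at most $\Lambda\tau/M$.
Substituting the estimators adds an error of at most $4M\varepsilon_n$.
The choice $M=\lceil n^{1/4}\rceil$ gives the rate $n^{-1/4}$.

\subsection*{C.3. The bound $\underline Q^{\II}$}

Each set in (\ref{eq:g}) is the difference of the nested upper sets $\{e>s\}$ and $\{e>s\}\setminus L$.
It is therefore enough to estimate $P(U)$ uniformly over Borel upper sets $U$.
For such a set, put
\begin{gather*}
b=\sup\{d\in[0,\tau]:(d,\infty)\in U\}\quad(\sup\emptyset=0),\\
u(d)=\min[\tau,\ \inf\{e\ge d:(d,e)\in U\}]\quad(0\le d\le\tau).
\end{gather*}
The function $u$ is nondecreasing and $u(d)\ge d$.
By (A-2), the events $\{D\le\tau,X\in U\}$ and $\{D\le b,E>u(D)\}$ agree almost surely.
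By (A-1),
\[
P(U)=\Ex f_{b,u}+(1-p)1\{(\infty,\infty)\in U\},\qquad f_{b,u}=1\{D\le b,\ T>u(D)\}\,W(u(D)).
\]
The function $f_{b,u}$ vanishes for people who are not in the registry.
We define $\hat P(U)$ by replacing $\Ex$, $W$ and $p$ with $\mathbb P_n$, $\hat W$ and $\hat F(\tau)$.
The last two replacements cost at most $\|\hat W-W\|+\|\hat F-F\|$.
It remains to prove
\begin{equation}\label{eq:ep}
\Ex\sup_{b,u}|(\mathbb P_n-\Ex)f_{b,u}|\le Cn^{-1/2}\log n .
\end{equation}

Use the grid of mesh $\tau2^{-k}$.
Enclose $b$ between adjacent grid points $b^-\le b^+$.
Enclose $u$ between nondecreasing step functions $u^-\le u^+$, with jumps and values on the grid, such that $\int_0^\tau(u^+-u^-)\le C2^{-k}$.
There are at most $\exp(C2^k)$ such choices.
Put
\[
f_k^{\pm}=1\{D\le b^\pm,\ T>u^\mp(D)\}\,W(u^\pm(D)).
\]
Then $0\le f_k^-\le f_{b,u}\le f_k^+\le C$.
On $[0,\tau]$, the density of $D$ is at most $\Lambda$, the density of $T$ given $D$ is at most $2\Lambda$, and $W$ is Lipschitz.
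Hence $\Ex(f_k^+-f_k^-)\le C2^{-k}$.

Choose $k_n$ with $\sqrt n\le2^{k_n}<2\sqrt n$, and set $f_{-1}^+=0$.
Then
\[
(\mathbb P_n-\Ex)f_{b,u}\le Cn^{-1/2}+\sum_{k=0}^{k_n}(\mathbb P_n-\Ex)(f_k^+-f_{k-1}^+).
\]
The $k$th difference is bounded, has second moment at most $C2^{-k}$, and ranges over at most $\exp(C2^k)$ functions.
For $M$ uniformly bounded functions with second moments at most $\sigma^2$, the expected largest absolute deviation of the sample means is at most
\[
C\big[\sigma\{\log(1+M)/n\}^{1/2}+\log(1+M)/n\big]
\]
\cite[Lemma 19.33]{Vaart1998}.
Each level therefore contributes at most $C(n^{-1/2}+2^k/n)\le Cn^{-1/2}$.
The functions $f_k^-$ control the opposite deviation in the same way, which proves (\ref{eq:ep}).

The single choice $b=\tau$, $u(d)=\min(d+t,\tau)$ has $\Ex f_{b,u}=p-q(t)$, so $q_1(t)$ is estimated at rate $n^{-1/2}$.
To make all the estimators measurable, take the suprema over rational ages, and over sets $L=L'\cap\{d>a\}$ in which $L'$ is a finite union of lower quadrants with rational or infinite corners.
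By (A-2), this changes none of the population values. \qed

\section*{D: Lower bounds in Theorem \ref{th:rate}}

Let $\lambda=\Lambda/2$.
In population 0, let all three hazards in (A-2) equal $\lambda$.
In population 1, let the hazard of diagnosis be $\lambda+\epsilon$, let the other-cause hazard be $\lambda$, and let $E_1=\infty$.
Setting $D_1=\lambda D_0/(\lambda+\epsilon)$ before truncation at $\tau$ gives a Model II coupling.
Since $E_1=\infty$, the two models have the same bounds, and $q_1=Q_1=0$.

We compare $\epsilon=0$ with $\epsilon=\lambda/(2\sqrt n)$.
The Kullback--Leibler divergence of the exponential law with rate $\lambda$ relative to that with rate $\lambda+\epsilon$ is at most $\epsilon^2/(2\lambda^2)$.
The divergence between the two laws of the data is therefore at most $1/8$.
By Pinsker's inequality, their total variation distance is at most $1/4$.
When $\epsilon=0$, (B-2) forces $D_1=D_0$, so $q_*=q_0$ and $Q_*=Q_0$.

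Now let $\epsilon>0$.
Put $\alpha=\min(t,\tau-t)/3$ and $I=[\alpha,2\alpha]$.
The density of $(E_0-t,D_0)$ is at least $c_1=\lambda^2e^{-\lambda\tau}$ on $\{(y,d)\in I^2:y<d\}$.
On $I$ we also have $\delta(a)=e^{-\lambda a}(1-e^{-\epsilon a})\ge c_2\epsilon$ for a constant $c_2>0$.

Suppose that $A$ has $k$ points in $I$.
They cut $I$ into at most $k+1$ intervals, whose squared lengths sum to at least $\alpha^2/(k+1)$.
If $E_0-t<D_0$ and both lie in the interior of one such interval, the history is counted in $q_0(t)$ but not in the first term of (\ref{eq:Phi}).
Hence
\[
q_0(t)-\Phi(A)\ge\frac{c_1\alpha^2}{2(k+1)}+kc_2\epsilon\ge\alpha\sqrt{2c_1c_2\epsilon}-c_2\epsilon .
\]
For large $n$, the minimum of $q_*(t)$ is thus at most $q_0(t)-c_3n^{-1/4}$ with $c_3>0$.

For the restricted mean, use the explicit coupling above.
Advancing the diagnosis never increases the years lost.
The event $\{D_0\in I,\ E_0-D_0\le\alpha\}$ has a fixed positive probability.
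On it, $E_0-D_1\le t$, so the years lost fall by $D_0-D_1\ge\alpha\epsilon/(2\lambda)$.
The minimum of $Q_*(t)$ is therefore at most $Q_0(t)-c_4n^{-1/2}$ with $c_4>0$.

If a parameter differs by $\Delta$ under two laws at total variation distance at most $1/4$, the two absolute risks of any estimator sum to at least $3\Delta/4$.
This proves all four lower bounds.

Finally, for $\epsilon>0$ take the coupling that attains the minimum of $q_*(t)$.
A lower confidence limit with coverage $0.95$ is then at most $q_0(t)-c_3n^{-1/4}$ with probability at least $0.95$.
The same event has probability at least $0.95-0.25=0.7$ when $\epsilon=0$, where $q_*(t)=q_0(t)$. \qed

\end{document}
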